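# Minimizing Convex Finite Sums at the Rate of Sketched Preconditioned SVRG, and No Faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched preconditioned SVRG solves ridge regression at a cost governed by the tail of the spectrum of the Hessian. We show that essentially the same number of oracle calls suffices for arbitrary convex finite sums, provided that the Hessian of the sum has a small tail at each point. We also prove that, for this class, the leading term of the accelerated bound is optimal up to logarithmic factors over a wide range of parameters.

## 1 Introduction

We study the regularized finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{L(w)=\frac1n\sum_{i=1}^n f_i(w)+\frac\lambda2\|w\|^2\Big\},\tag{1}$$

where $\lambda>0$ and each $f_i$ is convex with a Lipschitz gradient. The matrix $C(w)=\frac1n\sum_i\nabla^2f_i(w)$ exists almost everywhere. Denote its eigenvalues by $\lambda_1(w)\ge\dots\ge\lambda_d(w)$.

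In ridge regression, $C$ is constant and each $\nabla^2f_i$ has rank one. Gonen, Orabona and Shalev-Shwartz [1] use both facts. They spend $\tilde O(k)$ passes over the data on a preconditioner that removes the $k$ leading eigenvalues, and then run SVRG. Counted in stochastic gradient steps, and apart from a term in $d$, their cost is

$$\tilde O(nk+\tilde\kappa),\qquad\text{or}\qquad \tilde O\big(nk+\sqrt{n\tilde\kappa}\big)\ \text{ with acceleration},$$

where $\tilde\kappa=(k\lambda_k+\sum_{j>k}\lambda_j)/\lambda$. They suggest that the approach should extend beyond quadratic objectives.

We ask how far it extends. We keep only the spectral hypothesis, and impose it separately at each point. For an integer $k\ge1$ and almost every $w$, we assume

$$\sum_{j>k}\lambda_j(w)\le\tilde\kappa\lambda,\qquad \lambda_1(w)\le\kappa\lambda .\tag{2}$$

The number $\kappa$ may be huge, and should enter only through its logarithm.

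This hypothesis provides neither of the objects that the method of [1] needs. First, it provides no fixed matrix to precondition. The Hessian of $\log\sum_je^{w_j}$ has trace at most $1$, but a matrix that dominates it at all points has trace $\Omega(d)$. Second, it provides no fixed sampling distribution. If $d=1$ and $f_i''$ equals $n$ on $[i,i+1)$ and zero elsewhere, then $C(w)\le1$, while every component has smoothness constant $n$.

We make two contributions. We show that both bounds of [1] nevertheless hold under (2) as oracle bounds, up to an additive $\tilde O(k^4)$. We then show that the term $\sqrt{n\tilde\kappa}$ cannot be improved by any randomized algorithm when $\tilde\kappa\le n^3$.

## 2 Main Results

A *gradient query* $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. A *proximal query* also specifies a subspace $W$ and a number $\rho>0$. It returns the minimizer of $f_i+\frac\rho2\|\cdot-w\|^2$ over $w+W$, together with the value and gradient of $f_i$ there. Taking $W=\{0\}$ gives a gradient query. For a loss of a linear predictor, a proximal query is the scalar problem that SDCA solves, applied to a projected example.

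Let $Z=\max\{Z_0,n,d,\kappa,\tilde\kappa,\log(1/\epsilon)\}$, where $Z_0$ is a sufficiently large absolute constant. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log Z$.

**Theorem 1.** *Assume (2) with known parameters, and let $\epsilon\le1/2$. Given $w_0$ and $\Delta\ge L(w_0)-\min L$, a randomized algorithm finds, with probability at least $9/10$, a point $\hat w$ with $L(\hat w)-\min L\le\epsilon\Delta$. It can be run with either*

$$\tilde O\big((nk+k^4+\tilde\kappa)\log(1/\epsilon)\big)\ \text{ gradient queries, or}$$

$$\tilde O\big((nk+k^4+\sqrt{n\tilde\kappa})\log(1/\epsilon)\big)\ \text{ proximal queries.}$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $\lambda>0$ and all integers $1\le T\le n/2$, there is a distribution over problems (1) with*

$$d\le c\,T^3\log n,\qquad \operatorname{tr}(C(w)+\lambda I)\le c\,\lambda\,nT^2\log n\quad\text{for almost every }w,$$

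*on which any randomized algorithm making at most $nT/40$ proximal queries fails, with probability at least $3/4$, to halve the suboptimality of $w_0=0$.*

These problems satisfy (2), with $\kappa$ polynomial in $n$, if either $\tilde\kappa\ge c\,nT^2\log n$ or $k\ge c\,T^3\log n$. Together with the trivial bound $\Omega(n)$, this gives the lower bound

$$\tilde\Omega\big(\min\{n^2,\ nk^{1/3}+\sqrt{n\tilde\kappa}\}\big).$$

In particular, suppose that $k\le n^{1/3}$ and $nk^2\le\tilde\kappa\le n^3$. Then the proximal complexity of halving the error is

$$\tilde\Theta\big(\sqrt{n\tilde\kappa}\big).$$

The condition $\tilde\kappa\ge nk^2$ says that preprocessing does not dominate the cost. This is the regime in which [1] state their speed-up.

### 2.1 Main challenges and perspective

The proofs must overcome four difficulties.

- The leading eigenvectors of $C(w)$ move with $w$. We show that, near any one point and at any one scale, a single subspace of dimension $8k$ can replace them. This step uses Pisier's $K$-convexity inequality.
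- This subspace need not be an eigenspace of any Hessian, so Block Lanczos does not apply. We learn it, together with the sampling weights, by evaluating the components at Gaussian points.
- The resulting quadratic upper bounds are centered at one point, whereas acceleration needs smoothness along the whole trajectory. An infimal convolution converts the first property into the second, and loses only a constant fraction of the available progress.
- A lower bound must withstand these same Gaussian probes, without spending more trace than (2) allows.

Our results have several limits. Theorem 1 counts queries, and we do not bound the arithmetic cost of its cutting-plane steps. The accelerated rate is proved only for proximal queries. Theorem 2 concerns constant accuracy. We do not determine the exact dependence on $k$, or the complexity for $\tilde\kappa>n^3$.

### 2.2 Bias-complexity tradeoff

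Let $\tau$ be a bound on $\sum_{j>k}\lambda_j(w)$, and let $k\le\min\{n^{1/3},n/80\}$. With a budget of $\tilde O(k)$ passes, Theorem 1 allows regularization as small as $\lambda=\tau/(nk)$ with gradient queries, and $\lambda=\tau/(nk^2)$ with proximal queries. Theorem 2 with $T=40k$ shows that no method using $k$ passes can go below the second value by more than a factor $O(\log n)$.

## 3 Related Work

**Existing algorithms and their complexities:** SVRG, SDCA and their accelerated versions [2, 3, 4] depend on the global smoothness constants of the components. Under (2), their accelerated guarantee can be as large as $n\sqrt\kappa$. Classical cutting-plane methods use $\tilde O(nd)$ queries. Sampling according to local smoothness was studied in [5]. We know of no earlier finite-sum bound under (2) that is polylogarithmic in both $\kappa$ and $d$.

**Sketched preconditioning:** For least squares and linear predictors, later work obtains better running times than [1]; see [6, 7]. These algorithms operate on a fixed data matrix, which a general problem (1) does not have.

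**Spectral assumptions beyond quadratics:** The closest work is by Liu, Zhao, Xu, Yue and Fang [8], who impose pointwise Schatten-norm bounds on the Hessian. Their rates for general functions depend polynomially on a Lipschitz constant of the Hessian, which we do not assume to exist. Kelner et al. [9] assume an unknown but fixed orthogonal decomposition of the objective.

**Lower bounds:** Woodworth and Srebro [10] prove the optimality of accelerated variance reduction in terms of the smoothness of the components. Their instance has about $n$ orthogonal chains of length $T$, and its trace is of order $\lambda nT^3$. In terms of the trace it therefore gives $n^{2/3}\tilde\kappa^{1/3}$, which Theorem 2 raises to $\sqrt{n\tilde\kappa}$ for $\tilde\kappa\le n^3$. We use their random rotations. We also hide the links of a single chain among the components, as in [11, 12]. Lower bounds with $k$ outlying singular values in the matrix-vector model appear in [13].

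**Borrowed techniques:** The use of $K$-convexity to fit a Gaussian to a convex body comes from the theory of the $\ell$-position [14]. Weighting summands by their values at random points is used in [15]. Our inner loop is a form of SDCA [3]. Our outer loop combines the classical center-of-gravity method with the averaging used in accelerated level methods [16].

## 4 Preliminaries

### 4.1 Additional notation and definitions

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^d$.

The gauge of a closed convex neighborhood $S$ of the origin is $\|x\|_S=\inf\{t>0:x\in tS\}$. It is sublinear, and it is a seminorm if $S=-S$. If $S=\{h\le a\}$, where $a>0$ and $h\ge0$ is convex with $h(0)=0$, then

$$\|x\|_S\le1+h(x)/a.\tag{3}$$

For a matrix $X$, let $\|X\|_*$ be the sum of its singular values, and let $\|X\|_{(m)}$ be the sum of the $m$ largest. The latter is a norm, equal to the maximum of $\sum_ju_j^\top Xv_j$ over pairs of orthonormal systems of size at most $m$. It is bounded by $m\|X\|$ and by $\sqrt m\|X\|_F$. If $Y$ has rank at most $m$, then

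$$\|X\|_*\le\|X\|_{(m)}+\|X-Y\|_*.\tag{4}$$

### 4.2 Probabilistic tools

We use Gaussian integration by parts, the Gaussian Poincaré and concentration inequalities, and the following standard facts.

- **(G1)** If $\varphi$ is convex and $\Sigma\preceq\Sigma'$, then $\mathbb E\varphi(\Sigma^{1/2}\xi)\le\mathbb E\varphi(\Sigma'^{1/2}\xi)$. This follows from Jensen's inequality.
- **(G2)** A closed convex set of standard Gaussian measure at least $0.85$ contains the unit ball. Otherwise it would lie in a half-space of measure less than $0.85$.
- **(G3)** If $S=-S$, then $\Pr[\xi\in x+S]\ge e^{-\|x\|^2/2}\Pr[\xi\in S]$.
- **(G4)** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [17].
- **(G5)** Under a log-concave density, every half-space containing the mean has probability at least $1/e$ [18].
- **(G6)** Consider $M$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. Their average dominates $I/2$ with probability at least $1-de^{-M/(8R)}$ [19].

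### 4.3 $K$-convexity

The next statement is Theorem 2.5 of [14] combined with John's theorem. Seminorms are covered by passing to the quotient.

**Theorem 3 (Pisier).** *Let $\|\cdot\|_S$ be a seminorm on $\mathbb R^d$, let $q:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and let $M=\mathbb E[q(\xi)\xi^\top]$. Then*

$$\big(\mathbb E\|M\xi\|_S^2\big)^{1/2}\le O(\log 2d)\,\big(\mathbb E\|q(\xi)\|_S^2\big)^{1/2}.$$

## 5 Sketched Conditioning of Convex Finite Sums

This section proves Theorem 1. We first show that a good preconditioner exists, then learn one, and finally use it. We may assume that $k\le d$ and, after increasing $\tilde\kappa$, that $\tilde\kappa\ge n$.

### 5.1 Reduction to a single phase

Write

$$F(x):=\frac{L(w_0+\sqrt{\Delta/\lambda}\,x)-L(w_0)}{\Delta}=r(x)+\sum_{i=1}^nh_i(x),\qquad r(x)=\langle\nabla F(0),x\rangle+\tfrac12\|x\|^2 .$$

Here $h_i$ is the rescaled $f_i/n$ minus its tangent at $0$. After one pass at $w_0$, a query to a positive multiple of $h_i$ costs one query of the same type to $f_i$.

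Let $h=\sum_ih_i$. The functions $h$ and $h_i$ are convex, nonnegative and $\kappa$-smooth, and they vanish at $0$. Almost everywhere, the eigenvalues of $\nabla^2h$ beyond the $k$-th sum to at most $\tilde\kappa$. Since $F(0)=0$ and $\min F\ge-1$, the minimizer $x^\star$ and the initial gradient satisfy

$$\|x^\star\|^2\le2,\qquad\|\nabla F(0)\|^2\le2(\kappa+1).\tag{5}$$

A *phase* either finds $x$ with $F(x)\le-1/16$, or concludes that $\min F>-1/2$. In both cases we obtain a point of suboptimality at most $\frac{15}{16}\Delta$. Hence $O(\log(1/\epsilon))$ phases suffice.

### 5.2 Exact conditioning

For a quadratic $h$ and an orthogonal projector $P$, we have $\mathbb Eh(sP\xi)=\frac{s^2}2\operatorname{tr}(P\nabla^2h)$. The following theorem is thus the analogue of removing the $k$ leading eigenvectors.

**Theorem 4.** *For every $s>0$ there is a subspace $U$ of dimension at most $8k$ such that the projector $P$ onto $U^\perp$ satisfies*

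$$\mathbb E\,h(sP\xi)\le O(\log^3Z)\,\tilde\kappa s^2 .$$

*Proof.* Let $\bar h(x)=h(x)+h(-x)$. Its Hessian is the sum of two positive semidefinite matrices, one of rank at most $2k$ and one of trace at most $2\tilde\kappa$. Hence its eigenvalues beyond the $2k$-th sum to at most $2\tilde\kappa$.

Put $\rho=\tilde\kappa/k$, and consider the proximal map and the Moreau envelope

$$p=(I+\nabla\bar h/\rho)^{-1},\qquad e(x)=\bar h(p(x))+\tfrac\rho2\|x-p(x)\|^2 .$$

The map $p$ is bi-Lipschitz. So for almost every $x$, its Jacobian is $Dp(x)=(I+\nabla^2\bar h(p(x))/\rho)^{-1}$, and

$$0\preceq Dp\preceq I,\qquad\operatorname{tr}(I-Dp)\le2k+2\tilde\kappa/\rho=4k.\tag{6}$$

Since $\nabla e(x)=\rho(x-p(x))$, we have $\operatorname{tr}\nabla^2e\le4\tilde\kappa$ and $\|\nabla e\|^2\le2\rho e$.

Fix $t>0$ and let $a=\tilde\kappa t^2$. We have $e(0)=0$ and $\frac d{dt}\mathbb Ee(t\xi)=t\,\mathbb E\operatorname{tr}\nabla^2e(t\xi)$, so $\mathbb Ee(t\xi)\le2a$. The Poincaré inequality gives $\operatorname{Var}e(t\xi)\le2\rho t^2\cdot2a\le4a^2$. For the symmetric set $S=\{\bar h\le a\}$, inequality (3) now yields

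$$\big(\mathbb E\|p(t\xi)\|_S^2\big)^{1/2}\le1+\sqrt8 .$$

Let $A=\mathbb E\,Dp(t\xi)$. Integration by parts gives $\mathbb E[p(t\xi)\xi^\top]=tA$. By Theorem 3, $\mathbb E\|tA\xi\|_S=O(\log Z)$.

Let $U$ be spanned by the eigenvectors of $A$ with eigenvalues below $1/2$. By (6), $\dim U\le8k$. Since $P\preceq4A^2$, fact (G1) gives $\mathbb E\|tP\xi\|_S=O(\log Z)$.

The Lipschitz constant of a seminorm is at most $\sqrt{\pi/2}$ times its Gaussian mean. By concentration, there is therefore an absolute constant $c_0$ such that $\|tP\xi\|_S\le c_0\log^{3/2}Z$, except with probability $Z^{-4}$. Choose $t=c_0s\log^{3/2}Z$. Outside the exceptional event, $h(sP\xi)\le a$. By Cauchy–Schwarz, that event contributes at most $\frac\kappa2s^2\sqrt3\,dZ^{-2}\le s^2$ to the expectation. ∎

We now distribute this bound over the components. Let $\mathcal S$ be the set of powers of two in $[Z^{-4},Z^4]$, and let $\mathcal A$ be the set of powers of two in $[Z^{-2},Z^7]$. Put

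$$S_{i,a}=\{h_i\le a\},\qquad m=8k|\mathcal S|,\qquad B=c_1\tilde\kappa\log^4Z,$$

where $c_1$ is a sufficiently large absolute constant.

**Lemma 1 (An ideal preconditioner).** *There are a subspace $U_*$ of dimension at most $m$ and numbers $b_i^*\ge\tilde\kappa/n$ with $\sum_ib_i^*\le B$, such that the projector $P_*$ onto $U_*^\perp$ satisfies*

$$\mathbb E\|P_*\xi\|_{S_{i,a}}\le4\sqrt{b_i^*/a}\qquad\text{for all }i\text{ and all }a\in\mathcal A .$$

*Proof.* Let $U_*$ be the sum, over $s\in\mathcal S$, of the subspaces given by Theorem 4. Define

$$b_i^*=\frac{\tilde\kappa}n+\sum_{s\in\mathcal S}\frac{\mathbb Eh_i(sP_*\xi)}{s^2}.$$

By (G1) and Theorem 4, $\sum_ib_i^*\le B$. In particular $1\le b_i^*\le Z^2$, so some $s\in\mathcal S$ satisfies $s\le\sqrt{a/b_i^*}<2s$. By (3), $\mathbb E\|P_*\xi\|_{S_{i,a}}\le(1+b_i^*s^2/a)/s\le2/s$. ∎

### 5.3 Sketched conditioning

Algorithm 1 estimates the weight that each component needs on the complement of the current subspace. If the total weight is too large, it finds a new direction by querying a single component. Fix $\delta=10^{-3}$.

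> **Algorithm 1 (Learning the preconditioner).** Start with $U=\{0\}$ and repeat the following round. In each round, $P$ is the projector onto $U^\perp$ and $\zeta=P\xi$.
>
> 1. For all $i$, $a\in\mathcal A$ and $s\in\mathcal S$, estimate $\Pr[h_i(s\zeta)>a]$ to within $0.02$, using $O(\log Z)$ samples. Let $s_{i,a}$ be the smallest $s$ whose estimate is at least $0.1$, or $\infty$ if there is none.
> 2. Set $b_i=\max\{\tilde\kappa/n,\ \max_a a/s_{i,a}^2\}$. If $\sum_ib_i\le128B/\delta^2$, return $U$ and $b_1,\dots,b_n$.
> 3. Draw $i$ with probability proportional to $b_i$. If $b_i=\tilde\kappa/n$, end the round. Otherwise take $a$ and $s=s_{i,a}$ with $b_i=a/s^2$, and define
> $$g=\frac{P\nabla h_i(s\zeta)}{\langle\nabla h_i(s\zeta),\zeta\rangle}\ \text{ if }h_i(s\zeta)>a,\qquad g=0\ \text{ otherwise.}$$
> 4. Draw $M_1=O(m^2\log Z)$ copies of $g$, and let $\Pi$ be the projector onto their span. Let $\hat H$ be the average of $M_2=O(mM_1)$ fresh copies of $g(\Pi\zeta)^\top$.
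> 5. If $\hat H\ne0$, draw one of its $m$ leading left singular vectors, with probability proportional to the singular value. Add this vector $u$ to $U$.

**Theorem 5.** *With probability at least $1-Z^{-2}$, Algorithm 1 stops after $\tilde O(nk+k^4)$ gradient queries, and its output satisfies $\dim U=\tilde O(k)$, $\sum_ib_i=\tilde O(\tilde\kappa)$ and*

$$h_i(v)\le8b_i\|v\|^2+2Z^{-2}\qquad\text{for all }i\text{ and all }v\in U^\perp\text{ with }\|v\|\le Z^2.\tag{7}$$

We prove this by showing that a typical round learns part of $U_*$. Let $X$ be the product of $P$ with a matrix whose columns are an orthonormal basis of $U_*$. Let $E\subseteq U^\perp$ be spanned by the left singular vectors of $X$ with singular values at least $Z^{-2}$. Denote the projector onto $E$ by $P_E$, and put $Q=P-P_E$. Then $\dim E\le m$, and

$$\|(I-P_*)y\|=\|X^\top y\|\le Z^{-2}\|y\|\qquad\text{for }y\in\operatorname{range}Q.\tag{8}$$

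The next two lemmas concern a round whose estimates are accurate and which does not stop. Call $i$ *good* if $b_i^*\le\delta^2b_i/64$. The other indices have total weight at most $64B/\delta^2$. So step 3 draws a good index with probability at least $1/2$. A good index has $b_i>\tilde\kappa/n$.

**Lemma 2 (The probe matrix is nearly low rank).** *If $i$ is good, then $\|g\|\le2$, and $H=\mathbb E[g\zeta^\top]$ satisfies $\operatorname{tr}H\ge0.08$ and $\|QH\|_*\le\delta$.*

*Proof.* Write $S=S_{i,a}$. If $h_i(s\zeta)>a$, then convexity gives $\langle\nabla h_i(s\zeta),x\rangle<\langle\nabla h_i(s\zeta),s\zeta\rangle$ for all $x\in S$. Taking $x=0$ shows that the denominator of $g$ is positive. It follows that

$$\langle g,x\rangle\le s\|x\|_S\qquad\text{for }x\in U^\perp.\tag{9}$$

At the smallest scale in $\mathcal S$, Markov's inequality bounds the probability in step 1 by $2Z^{-4}$. Hence $s/2\in\mathcal S$, and $\Pr[s\zeta/2\in S]\ge0.88$. By (G2),

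$$h_i(v)\le a\qquad\text{for }v\in U^\perp\text{ with }\|v\|\le s_{i,a}/2.\tag{10}$$

Together with (9), this gives $\|g\|\le2$. Also, $\operatorname{tr}H=\mathbb E\langle g,\zeta\rangle=\Pr[h_i(s\ze)>a]\ge0.08$.

For a suitable orthogonal matrix $R$, we have $\|QH\|_*=\mathbb E\langle g,y\rangle$ with $y=QR\zeta$. The covariance of $P_*y$ is at most $P_*$. Smoothness gives $\|x\|_S\le\sqrt{\kappa/a}\,\|x\|$ for every $x$. Combining (8), (9), (G1) and Lemma 1, we obtain

$$\|QH\|_*\le s\Big(4\sqrt{b_i^*/a}+\sqrt{\kappa d/a}\;Z^{-2}\Big)\le4\sqrt{b_i^*/b_i}+Z^{-1}\le\delta .\qquad∎$$

**Lemma 3 (Progress in one round).** *If $i$ is good, then with probability at least $0.7$ the vector $u$ satisfies $\|P_Eu\|^2\ge1/2$.*

*Proof.* Let $\Gamma=\mathbb E[gg^\top]$ and $\theta=(\delta/m)^2$. Apply (G6) to the $M_1$ copies of

$$(\Gamma+\theta I)^{-1/2}(gg^\top+\theta I)(\Gamma+\theta I)^{-1/2},$$

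whose norms are at most $1+4/\theta$. With probability at least $0.9$, every unit vector $v$ with $\Pi v=0$ then satisfies $v^\top\Gamma v\le\theta$. Cauchy–Schwarz gives $\|H^\top v\|^2\le v^\top\Gamma v$, so $\|(I-\Pi)H\|\le\delta/m$.

By Lemma 2, $H$ is within nuclear distance $\delta$ of $P_EH$, which has rank at most $m$. This remains true after multiplying both matrices by a projector on either side. Applying (4) twice gives

$$\|(I-\Pi)H\|_*\le2\delta,\qquad \|H\Pi\|_{(m)}\ge\operatorname{tr}(\Pi H)-\delta\ge0.08-3\delta .$$

Next, $\mathbb E\|\hat H-H\Pi\|_F^2\le4M_1/M_2$. So $\|\hat H-H\Pi\|_{(m)}\le\delta$ with probability at least $0.9$. In that case the $m$ leading singular triples $(\sigma_j,u_j,v_j)$ of $\hat H$ satisfy

$$\sum_j\sigma_j\ge0.08-4\delta,\qquad\sum_j\sigma_j\|Qu_j\|^2=\sum_ju_j^\top Q\hat Hv_j\le\|Q\hat H\|_{(m)}\le2\delta .$$

Thus $\mathbb E\|Qu\|^2\le0.03$ in step 5, and $\|Qu\|^2\le1/2$ with probability at least $0.9$. The claim follows, because $u$ is a unit vector in $U^\perp$. ∎

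*Proof (of Theorem 5).* The potential $\det(X^\top X+Z^{-4}I)$ lies in $[Z^{-4m},2^m]$. Adding $u$ to $U$ subtracts $X^\top uu^\top X$ from $X^\top X$. This multiplies the potential by

$$1-u^\top X(X^\top X+Z^{-4}I)^{-1}X^\top u\le1-\tfrac12\|P_Eu\|^2 .$$

So the potential never increases, and the event of Lemma 3 can occur only $O(m\log Z)$ times. In each round that has accurate estimates and does not stop, this event has conditional probability at least $1/3$.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-Z^{-2}$ the algorithm stops within $O(m\log Z)$ rounds and all its estimates are accurate. Each round uses $\tilde O(n+k^3)$ queries.

It remains to verify (7). The argument for (10) applies to every finite $s_{i,a}$. If $s_{i,a}=\infty$, then (G2) applied at the largest scale gives $h_i\le a$ on the ball of radius $Z^4/2$ in $U^\perp$. In both cases, $h_i(v)\le a$ whenever $v\in U^\perp$ and $4b_i\|v\|^2\le a$. Since $b_i\le Z^2$ at termination, such an $a\in\mathcal A$ exists for $\|v\|\le Z^2$. Taking the smallest one gives (7). ∎

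### 5.4 The effect of conditioning

Assume that Algorithm 1 has succeeded, and let $P$ be the projector onto $U^\perp$. Put $\beta=\frac{16}n\sum_ib_i$, so that $1\le\beta=\tilde O(\tilde\kappa/n)$.

Split each $h_i$ into $\lceil16b_i/\beta\rceil$ equal parts, and rename the parts $h_1,\dots,h_N$. Then $N\le2n$, and (7) holds with $\beta/2$ in place of $8b_i$. Define

$$\tilde h_i(x)=\min_{v\in U^\perp}\Big\{h_i(x-v)+\frac\beta2\|v\|^2\Big\},\qquad\tilde F=r+\sum_i\tilde h_i .$$

The function $\tilde F$ is convex, and $\tilde F\le F$. For an affine function $\ell$, write

$$\tilde\ell=\ell-\frac{\|P\nabla\ell\|^2}{2\beta}.$$

If $\ell\le h_i$, then $\tilde\ell\le\tilde h_i$.

A *call* to component $i$ at $x$ returns an affine function $\ell\le h_i$, and costs one query. There are two modes.

- In *proximal mode*, $\ell$ is the tangent of $h_i$ at $x-v$, where $v$ attains the minimum above. Then $P\nabla\ell=\beta v$, and so $\tilde\ell(x)=\tilde h_i(x)$.
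- In *gradient mode*, $\ell$ is either the tangent of $h_i$ at $x/2$ or the zero function, whichever has the larger $\tilde\ell(x)$.

In either mode, let $\phi_i(x)=\tilde\ell(x)\ge0$ and $\Phi=r+\sum_i\phi_i$. In proximal mode, $\Phi=\tilde F$.

**Lemma 4 (Transfer to the original objective).** *If $\Phi(x)\le-1/4$, then $F(x/2)\le-1/16$.*

*Proof.* Since $r(x)\le\Phi(x)\le0$, (5) gives $\|x\|\le Z$. Let $\ell$ be the tangent of $h_i$ at $x/2$, and let $v=P\nabla\ell/\beta$. Then $\|v\|\le Z^2$, so $\ell(v)\le h_i(v)\le\frac\beta2\|v\|^2+2Z^{-2}$. Rearranging gives

$$\ell(0)+\frac{\|P\nabla\ell\|^2}{2\beta}\le2Z^{-2}.$$

In both modes, therefore,

$$\phi_i(x)\ge\tilde\ell(x)\ge\ell(x)+\ell(0)-2Z^{-2}=2h_i(x/2)-2Z^{-2}.$$

Also $r(x)\ge2r(x/2)$. Summing, we get $2F(x/2)\le\Phi(x)+4/Z\le-1/8$. ∎

### 5.5 The preconditioned solver

We treat $U^\perp$ by dual coordinate ascent and $U$ by cutting planes.

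**Lemma 5 (One epoch).** *Given $x$, a level $c\le0$ and a tolerance $\eta\in(0,1)$, a procedure with $O(N\log(Z/\eta))$ expected calls returns either a point $x'$ with $\Phi(x')\le c$, or a vector $g$ with*

$$\tilde F(u)\ge c-\eta+\langle g,u-x\rangle+\frac{\|Pg\|^2}{2\beta}\qquad\text{for all }u.\tag{11}$$

*Proof.* Maintain affine functions $\ell_i\le h_i$, initially zero, and let $G=r+\sum_i\tilde\ell_i\le\tilde F$. Define

$$D=\min_{v\in U^\perp}\Big\{G(x+v)+\frac\beta2\|v\|^2\Big\},$$

and let $x'=x+v$ for the minimizing $v$. Each step proceeds as follows.

1. If $D\ge c-\eta$, return $g=\nabla G(x')$.
2. With probability $1/N$, evaluate $\Phi(x')$, and return $x'$ if $\Phi(x')\le c$.
3. Call a uniformly random $i$ at $x'$, obtaining $\ell$. If $\gamma_i:=\phi_i(x')-\tilde\ell_i(x')$ is positive, replace $\ell_i$ by $(\ell_i+\ell)/2$.

A returned $g$ satisfies $Pg=-\beta v$. Substituting this into $G(u)\ge G(x')+\langle g,u-x'\rangle$ gives (11).

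Consider an update, and let $e=P(\nabla\ell-\nabla\ell_i)$. The function $\tilde\ell_i$ becomes $(\tilde\ell_i+\tilde\ell)/2+\|e\|^2/(8\beta)$. For any $z\in U^\perp$, the new objective at $v+z$ is thus at least

$$D+\frac{\gamma_i}2+\frac\beta2\|z\|^2+\frac12\langle e,z\rangle+\frac{\|e\|^2}{8\beta}\ge D+\frac{\gamma_i}2 .$$

So $Y=(c-D)_+$ never increases, and index $i$ decreases it by at least $\min\{Y,(\gamma_i)_+/2\}$. If $\Phi(x')>c$, then $\sum_i\gamma_i\ge\Phi(x')-D\ge Y$. Such a step therefore multiplies $Y$ by at most $1-1/(2N)$ in expectation.

Initially $Y\le-\min r\le\kappa+1$. Hence the probability of more than $j$ steps with $\Phi(x')>c$ and $Y>\eta$ is at most $(\kappa+1)\eta^{-1}(1-\frac1{2N})^j$. The expected number of steps with $\Phi(x')\le c$ is at most $N$. Every step uses at most two calls in expectation. ∎

> **Algorithm 2 (Completing a phase).** Set $\alpha=\beta^{-1/2}$ in proximal mode and $\alpha=1$ in gradient mode. Let $\eta=\alpha/16$ and $\sigma^2=1/(32\alpha\beta)$. Start with $y=0$, $\nu=0$ and $K=\mathbb R^d$. While $\nu>-1/4$:
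>
> 1. Let $z=\mathbb E[\sigma\xi\mid\sigma\xi\in K]$.
> 2. Apply Lemma 5 with $x=(1-\alpha)y+\alpha z$ and $c=(1-\alpha)\nu-5\alpha/16$.
> 3. If it returns $x'$, set $y\leftarrow x'$ and $\nu\leftarrow c$. If it returns $g$, make the cut $K\leftarrow K\cap\{u:\langle g,u-z\rangle\le0\}$.
>
> Return $y/2$.

**Lemma 6 (Number of epochs).** *If $\min F\le-1/2$, then Algorithm 2 stops within $O(1/\alpha+\alpha\beta+\dim U\cdot\log Z)$ iterations. Whenever it stops, $F(y/2)\le-1/16$.*

*Proof.* The inequality $\Phi(y)\le\nu$ always holds, so the last claim follows from Lemma 4. After $j$ updates of $y$, we have $\nu=-\frac5{16}(1-(1-\alpha)^j)$. So there are at most $\lceil2/\alpha\rceil$ such updates.

It remains to count the cuts. If $\|w-x^\star\|\le1/Z$, then smoothness gives $\tilde F(w)\le F(w)\le-7/16$. For $u=(1-\alpha)y+\alpha w$, it follows that

$$\tilde F(u)\le(1-\alpha)\nu-\tfrac7{16}\alpha=c-2\eta .$$

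In proximal mode this uses convexity and $\tilde F(y)=\Phi(y)\le\nu$. In gradient mode, $u=w$. By (11), every cut satisfies $\alpha\langle g,z-w\rangle\ge\eta+\|Pg\|^2/(2\beta)$. So $g\ne0$, and the AM–GM inequality gives

$$\langle g,z-w\rangle\ge2\sigma\|Pg\| .$$

After cuts $g_1,\dots,g_q$, the set $K$ therefore contains $x^\star+S$, where

$$S=\big\{v:\ \|(I-P)v\|\le1/Z,\ \ |\langle Pg_j,v\rangle|\le2\sigma\|Pg_j\|\text{ for all }j\le q\big\}.$$

For $v=\sigma\xi$, the first condition is independent of the others. Since $\sigma\le1$, it has probability at least $Z^{-2\dim U}$. Each slab has probability at least $0.95$. By (5) and (G3)–(G5),

$$(1-1/e)^q\ge\Pr[\sigma\xi\in K]\ge e^{-32\alpha\beta}\,Z^{-2\dim U}\,0.95^q .$$

Hence $q=O(\alpha\beta+\dim U\cdot\log Z)$. ∎

*Proof (of Theorem 1).* In each phase, run Algorithm 1 and then Algorithm 2. If the latter exceeds the iteration bound of Lemma 6, conclude that $\min F>-1/2$.

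By Lemmas 5 and 6, Algorithm 2 uses $\tilde O(n(k+1/\alpha+\alpha\beta))$ queries in expectation. This is $\tilde O(nk+\tilde\kappa)$ in gradient mode and $\tilde O(nk+\sqrt{n\tilde\kappa})$ in proximal mode. The theorem follows from Theorem 5, a union bound over the $O(\log(1/\epsilon))$ phases, and Markov's inequality for the total number of queries. ∎

## 6 The Limit of Sketched Preconditioning

We now prove Theorem 2. We hide the $T$ links of a chain in $T$ random components. Every component also carries a radial function, which masks a link until the preceding link has been found. By scaling, assume that $\lambda=1$.

### 6.1 The hard instances

Let

$$A=8T^2,\qquad\theta^2=\frac1{400T^3},\qquad d=T+\lceil100\,\theta^{-2}\log n\rceil .$$

For $r,s\ge0$ and $t\in\mathbb R$, define

$$\omega(r)=\begin{cases}2&r\le1,\\2+(r-1)^2/4&1\le r\le3,\\r&r\ge3,\end{cases}\qquad\psi(s,t)=\begin{cases}s^2&t\le s,\\s^2+(t-s)^2&s\le t\le2s,\\t^2/2&t\ge2s.\end{cases}$$

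Both functions are continuously differentiable. The function $\omega$ is convex and nondecreasing, with $\omega(r)\ge r$. Since $\psi(s,t)=\min_{s'\ge s}\{s'^2+(t-s')_+^2\}$, the function $\psi$ is convex and nondecreasing in $s$. Also, $\psi(s,t)\ge t_+^2/2$.

Draw a uniformly random orthonormal system $u_0,\dots,u_T$ in $\mathbb R^d$. Independently, draw a uniformly random injection $\pi:[T]\to[n]$. Let $t_i(w)=\langle u_{j-1}-u_j,w\rangle$ if $i=\pi(j)$, and let $t_i=0$ for all other $i$. With $s(w)=\theta\,\omega(\|w\|)$, set

$$f_i(w)=nA\,\psi\big(s(w),t_i(w)\big)-\sqrt{T+1}\,\langle u_0,w\rangle .$$

**Lemma 7 (Upper bound on the trace).** *Each $f_i$ is convex with a Lipschitz gradient, and $\operatorname{tr}(C(w)+I)=O(nT^2\log n)$ almost everywhere.*

*Proof.* Convexity follows from the properties above. Direct differentiation gives

$$\nabla^2\psi\preceq6I,\qquad0\le\partial_s\psi\le2s,\qquad\|\nabla s\|\le\theta,\qquad s\,\nabla^2s\preceq\tfrac32\theta^2I .$$

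The Hessian of $\psi(s(w),t_i(w))$ therefore has trace at most $6\theta^2+6\|\nabla t_i\|^2+3\theta^2d$. The gradient of this function is locally Lipschitz, so the bound makes it globally Lipschitz. Summing over $i$ gives $\operatorname{tr}C(w)\le A(12T+9n\theta^2d)$. Finally, $T\le n$ and $\theta^2d=O(\log n)$. ∎

**Lemma 8 (The last link is needed).** *If $\langle u_T,w\rangle\le\theta\|w\|$, then $L(w)-\min L>\frac12(L(0)-\min L)$.*

*Proof.* At the unit vector $(T+1)^{-1/2}\sum_ju_j$, every $t_i$ vanishes and $s=s(0)$. Evaluating $L$ there gives $L(0)-\min L\ge1/2$.

Now let $z=\langle u_0-u_T,w\rangle=\sum_it_i(w)$. Only $T$ of the $t_i$ are nonzero, so $\sum_it_i(w)_+^2\ge z_+^2/T$. Use $\psi\ge t_+^2/2$ for the components that carry links, and $s(w)\ge s(0)=2\theta$ for the others. This gives

$$\begin{aligned}L(w)-L(0)&\ge\Big(\tfrac12\|w\|^2-\theta\sqrt{T+1}\,\|w\|\Big)+\Big(\frac A{2T}z_+^2-\sqrt{T+1}\,z\Big)-4TA\theta^2\\&\ge-\frac{(T+1)\theta^2}2-\frac{T(T+1)}{2A}-4TA\theta^2\\&\ge-\frac1{400}-\frac18-\frac2{25}>-\frac14 .\end{aligned}$$

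The two estimates together imply the claim. ∎

### 6.2 Each link costs a pass

*Proof (of Theorem 2).* The bounds on the dimension and the trace follow from the construction and Lemma 7. By averaging, we may fix the random bits of the algorithm. We give it $u_0$ and the number $L(0)-\min L$, which is the same for all instances.

Run the algorithm against a simulated oracle with a state $q\in\{0,\dots,T\}$, initially $0$. In state $q$, the vectors $u_0,\dots,u_q$ and the indices $\pi(1),\dots,\pi(q)$ are public. A query to component $i$ is handled as follows.

- If $i\in\{\pi(1),\dots,\pi(q)\}$, it is answered correctly.
- If $i=\pi(q+1)$, the state increases by one, and the query is answered correctly.
- Otherwise it is answered as though $t_i=0$.

We first bound the progress of the simulation. On entering state $q<T$, the index $\pi(q+1)$ is uniform among the $n-q\ge n/2$ unused indices, conditionally on the past. So the state is left within $n/20$ queries with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ this happens for fewer than $T/2$ states. On that event, $nT/40$ queries do not reach state $T$.

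We next compare the simulation with the true oracle. Let $w$ be either a point returned by an answer of the third kind, or the final output, produced in state $q$. Conditionally on $\pi$ and the past, $w$ is fixed, and each $u_j$ with $j>q$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. The spherical cap bound gives

$$\Pr\big[|\langle u_j,w\rangle|>\theta\|w\|/2\big]\le2e^{-(d-T)\theta^2/8}\le2n^{-12}.$$

There are at most $n^3$ such pairs $(w,j)$. So with probability at least $0.99$, none of these events occurs.

Suppose that none occurs, and consider an answer of the third kind. Either $t_i=0$, or $i=\pi(j)$ with $j\ge q+2$. In both cases $t_i(w)\le\theta\|w\|\le s(w)$. The true and simulated components then have the same value and gradient at $w$. The point returned by a proximal query is determined by its first-order condition, so the simulated answer is the true one.

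Thus, with probability at least $3/4$, the simulated and true runs coincide, they end in a state $q<T$, and the output satisfies $\langle u_T,w\rangle\le\theta\|w\|$. Lemma 8 completes the proof. ∎
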